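# A RESOLUTION LIMIT FOR COUNTING CHANGE-POINTS IN MULTIPLE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dimension of a multi-sequence change-point model depends on the number $m$ of distinct locations at which some sequence changes. The criterion of Zhang and Siegmund (2012) for choosing $m$ is derived for locations much more than $\log^2T$ apart. We determine how far this separation can be reduced between different sequences. We consider $N$ sequences of $T$ independent unit-variance normal observations, with jumps of at least a fixed size $\delta$ and gaps of at least $10\log^2(NT)$ within each sequence. There are at least $n\ge\log^{20}(NT)$ distinct change-points, at least $h$ apart and each with at least $k$ carriers, and these bounds are known. We give a necessary and sufficient condition, involving two-sided Brownian motion with drift, for $m$ to be estimable with vanishing relative error. When $N/(k^2\log^3n)\to\infty$ it yields a critical separation $h^*$ with its exact constant. If also $h=o(h^*)$, the smallest fixed ratio between the endpoints of an interval that covers $m$ with probability tending to one is asymptotic to $2h^*/h$.

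**Key words and phrases:** Carriers, change-point detection, minimax lower bound, model selection, moment matching.

## 1. Introduction

Suppose that each of $N$ subjects contributes a sequence of $T$ noisy measurements along a common axis, and that the mean of each sequence is a step function. In DNA copy number studies the axis is the genome and the steps are the ends of deletions or duplications. The subjects whose mean changes at a given location are its *carriers*. Break-points in different subjects may coincide, or they may merely be close. The number $m$ of distinct change-points depends on which is the case, even when every jump in every sequence is obvious.

Zhang and Siegmund (2012) derived a Bayes information criterion (BIC) for selecting $m$ when $m$ grows with $T$, neglecting terms of smaller order than $m$. Their Assumption I asks that the jumps be bounded away from zero and, in the form they suggest, that the gaps between change-points be of larger order than $\log^2T$. In the multi-sequence derivation the relevant change-points are those of all sequences together. The assumption then excludes regions such as their chromosome 22 example, to the extent that different subjects have nearby but unequal break-points.

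We keep an assumption of this kind within each sequence, and ask what separation $h$ is needed between sequences for any method to achieve $\hat m=m+o_p(m)$. The errors are independent standard normal and the jumps have at least a fixed size $\delta$. There are at least $n$ change-points, with at least $k$ carriers each. Under the growth conditions (3.1) below, we find a necessary and sufficient condition on $h$. When $N/(k^2\log^3n)\to\infty$ and $N\le k^5\log^6n$, for example, the critical separation is

$$h^*=\frac{4}{3\delta^2}\log\frac{N}{k^2\log^3 n}.\tag{1.1}$$

A second formula applies for larger $N$. We also determine what can be learned about $m$ far below the limit: it can be bracketed within a factor $(2+o(1))h^*/h$, and no better.

Earlier theory for multiple sequences concerns mainly the detection and location of shared changes. See Chan and Walther (2015) and Chan and Chen (2017), who build on the sparse mixture results of Ingster (1997) and Donoho and Jin (2004). Pilliat, Carpentier, and Verzelen (2020) give a condition, optimal up to an unspecified constant, under which all change-points are found. For a change-point with one carrier it requires $h\delta^2$ to be of order at least $\log(NT/h)$. Cleynen and Robin (2013) compute posterior probabilities that given change-points in different series coincide. These results do not determine when $m$ can be estimated with small relative error.

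The work closest in method is on *population recovery*. Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2017) showed that $\exp\{\Theta(N^{1/3})\}$ binary vectors of length $N$, observed with a constant rate of bit flips, are needed to estimate the proportion of zero vectors. The cube of the logarithm in (1.1) has this origin, and we use their pairing of analytic continuation with moment matching. What is new here is the dependence on the separation, with exact constants, and the size of the ambiguity below the limit. Two features of the change-point problem drive these results. A change-point can be masked from both sides at once, which produces the constant $4/3$. Also, the locations and jump sizes are unknown, and so are the locations that are masked.

Section 2 sets out notation and Section 3 states the results. The lower bounds are proved in Section 4 and the matching estimator is constructed in Section 5. Section 6 is a discussion, and four technical lemmas are proved in the Appendix.

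**Remarks.** (i) The lower bounds apply to every procedure, and so to a BIC with any prior or penalty.

(ii) Exact selection of $m$ can require much more than (1.1). Take $k=1$ and two sequences with $n$ common change-points, and suppose one change-point of the second sequence may be displaced by $h$. To decide whether it is, one must detect a single mean of size $\delta\sqrt h$ among $n$ standard normal observations. This is well known to require $h\delta^2\ge(2-o(1))\log n$.

## 2. Notation

The observations $y_{tj}\sim N(\mu_{tj},1)$, $1\le t\le T$, $1\le j\le N$, are independent. Put

$$J_t=\{j:\mu_{t+1,j}\ne\mu_{tj}\},\qquad \mathcal T=\{t:J_t\neq\emptyset\},\qquad m=|\mathcal T|.$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\|\cdot\|$ for the total mass of the absolute value of a measure. Estimators may be randomized. The positive constants $c,C$ do not depend on $n$ or on the means.

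Let $W$ be two-sided standard Brownian motion and $X_s=W_s+|s|/2$. For a jump of size $\delta$ between known levels, $X_{i\delta^2}$ has the law of the log likelihood ratio of the true location against a location displaced by $i$. For $\lambda_-,\lambda_+\ge0$ and $\rho>0$, define

$$\Psi(\lambda_-,\lambda_+;\rho)=\mathrm E\min\{1,\ \rho e^{X_{-\lambda_-}},\ \rho e^{X_{\lambda_+}}\},\qquad \Psi(\lambda;\rho)=\Psi(\lambda,\lambda;\rho).$$

This function increases with $\rho$, and multiplying $\rho$ by $a\ge1$ multiplies it by at most $a$. For $s\ge0$, $0\le\gamma\le1$, and $\bar\lambda=(\lambda_-+\lambda_+)/2$,

$$\Psi(\lambda;\rho)\ge\tfrac14\min(1,\rho e^{\lambda/2}),\tag{2.1}$$

$$\Psi(\lambda+s;\rho)\le3e^s\,\Psi(\lambda;\rho),\tag{2.2}$$

$$\Psi(\lambda_-,\lambda_+;\rho)\le\rho^\gamma\exp\{\bar\lambda(2\gamma+\gamma^2)/4\}.\tag{2.3}$$

For (2.1), restrict the expectation to $W_\lambda,W_{-\lambda}\ge0$. For (2.2), the two further increments $Z,Z'\sim N(s/2,s)$ multiply the minimum by at most the independent factor $1+e^Z+e^{Z'}$. For (2.3), use $\min(1,x)\le x^\gamma$ and bound the smaller of $X_{-\lambda_-},X_{\lambda_+}$ by their average, which is $N(\bar\lambda/2,\bar\lambda/2)$.

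## 3. Analysis of the Separation Between Sequences

Let $\Theta$ be the set of mean matrices satisfying the following assumptions.

I. Every nonzero jump has absolute value at least $\delta$. The change-points of any one sequence are at least $\Delta$ from one another and from $0$ and $T$.

II. Distinct elements of $\mathcal T$ are at least $h$ apart, and each has at least $k$ carriers.

III. $m\ge n$.

All limits are as $n\to\infty$ with $\delta>0$ fixed. The integers $T,N,\Delta,h,k$ may depend on $n$ in any way such that

$$N\ge2,\quad 1\le k\le N,\quad 1\le h\le\Delta,\quad 10\log^2(NT)\le\Delta\le\frac{T}{3n},\quad n\ge\log^{20}(NT).\tag{3.1}$$

An estimator may use all of these parameters. We call $m$ *estimable* if some $\hat m$ satisfies $\hat m/m\to1$ in probability, uniformly over $\Theta$. From now on,

$$L=\log n,\qquad \rho=\frac{kL^2}{N},\qquad \Xi=kL\,\Psi(h\delta^2;\rho).$$

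**Proposition 1.** *Under I–III and (3.1), $m$ is estimable if and only if $\Xi\to\infty$.*

To make the condition explicit, put $\ell_1=\log(kL)$ and $\ell_2=\log(1/\rho)$, so that $\ell_2-\ell_1=\log\{N/(k^2L^3)\}$. When $\ell_2>\ell_1$, define

$$\lambda^*=\begin{cases}\frac43(\ell_2-\ell_1),&\ell_2\le4\ell_1,\\[3pt] \big(\sqrt{\ell_1+2\ell_2}-\sqrt{\ell_1}\big)^2,&\ell_2>4\ell_1,\end{cases}\qquad h^*=\frac{\lambda^*}{\delta^2}.\tag{3.2}$$

The first case is $N\le k^5L^6$.

**Proposition 2.** *Assume I–III and (3.1).*

*(a) If $h$ is bounded, $m$ is estimable if and only if $N=o(k^2L^3)$.*

*(b) Let $N/(k^2L^3)\to\infty$ and fix $0<\epsilon<1$. Then $m$ is estimable if $h\ge(1+\epsilon)h^*$, and is not estimable if $h\le(1-\epsilon)h^*$.*

*(c) If $N/(k^2L^3)\to\infty$ and $\limsup\ell_2/\ell_1<4$, then $m$ is estimable if and only if $h\delta^2-\lambda^*-\frac23\log\lambda^*\to\infty$.*

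For example, let $k=1$ and $N\sim L^a$. No separation is needed if $a<3$. The critical value of $h\delta^2/\log\log n$ is $\frac43(a-3)$ for $3<a\le6$, and $(\sqrt{2a-3}-1)^2$ for $a>6$. If instead $N$ is a power of $n$, then $\lambda^*\sim2\log N$.

The next result describes what remains possible below the limit.

**Proposition 3.** *Assume I–III, (3.1), and $N/(k^2L^3)\to\infty$, and fix $0<\epsilon<1/2$.*

*(a) For $A=2(1+\epsilon)h^*/h+4$, there is a statistic $\tilde m$ such that $\inf_\Theta\mathrm P(\tilde m\le m\le A\tilde m)\to1$.*

*(b) If $h\le(1-\epsilon)h^*$ and $A=(1-\epsilon)\lfloor2(1-\epsilon)h^*/h\rfloor$, every statistic $\tilde m$ satisfies*

$$\limsup\ \inf_\Theta\mathrm P(\tilde m\le m\le A\tilde m)\le\tfrac12.$$

Thus the unavoidable ambiguity in $m$ jumps from a factor of 1 to a factor of at least 2 as $h/h^*$ falls below 1. It is asymptotic to $2h^*/h$ when $h=o(h^*)$.

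We derive Proposition 2 from Proposition 1 here, since the calculation explains (3.2).

*Proof of Proposition 2.* Part (a) follows from (2.1), and from (2.3) with $\gamma=1$.

For (b), put $u=\min(\sqrt{\lambda^*}/2,\sqrt{\ell_1})$ and $\gamma=2u/\sqrt{\lambda^*}\le1$. Both $\lambda^*$ and $u$ tend to infinity. The minimum is attained by its first term in the first case of (3.2), and by its second term in the second case. In either case substitution gives

$$\ell_1-\gamma\ell_2+\frac{\lambda^*(2\gamma+\gamma^2)}4=0,\qquad \ell_1-\ell_2+\frac{\lambda^*}2+u\sqrt{\lambda^*}=u^2.\tag{3.3}$$

By (2.3) and the first identity,

$$kL\,\Psi(\lambda_-,\lambda_+;\rho)\le\exp(-\epsilon u\sqrt{\lambda^*})\qquad\text{whenever }\bar\lambda\le(1-\epsilon)\lambda^*.\tag{3.4}$$

This proves the negative assertion. Now let $\lambda=h\delta^2\ge(1+\epsilon)\lambda^*$. Restricting the expectation to $W_{\pm\lambda}\ge(u-1)\sqrt\lambda$ gives

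$$\Xi\ge\bar\Phi(u-1)^2\exp\big[\min\{\ell_1,\ \ell_1-\ell_2+\lambda/2+(u-1)\sqrt\lambda\}\big].$$

Eventually $\lambda/2-\sqrt\lambda\ge\lambda^*/2$, so the minimum is at least $u^2$ by (3.3). Since $e^{u^2}\bar\Phi(u-1)^2\to\infty$, part (b) follows.

For (c), let $Z$ be the smaller of two independent standard normal variables. It has density $2\phi\bar\Phi$, and $\mathrm Ee^{\sqrt\lambda Z}=2e^{\lambda/2}\bar\Phi(\sqrt{\lambda/2})$. Dropping the truncation at 1 in $\Psi$ gives, with $\lambda=h\delta^2$,

$$\Xi\le C(1+\lambda)^{-1/2}\exp\{3(\lambda-\lambda^*)/4\}.\tag{3.5}$$

The right side increases with $\lambda$ and is of order one at $\lambda^*+\frac23\log\lambda^*+O(1)$. This proves necessity.

For sufficiency we may decrease $h$, which enlarges $\Theta$, so that the stated condition still holds and $\lambda\sim\lambda^*$. Then eventually $\lambda+\sqrt\lambda\le\ell_2$, so the truncation is inactive for $\sqrt\lambda/2\le Z\le\sqrt\lambda/2+1$. On this interval the density of $Z$ is at least $c\lambda^{-1/2}e^{-z^2}$. Integration over it gives the reverse of (3.5) with another constant, and hence $\Xi\to\infty$. ∎

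## 4. Lower Bounds

### 4.1. Hidden change-points

We place rare change-points between common ones and draw their numbers of carriers from one of two priors with many equal moments. The first lemma supplies the priors. The use of squares as nodes is familiar from Borwein, Erdélyi, and Kós (1999) and Špalek (2008).

**Lemma 1.** *For integers $a,I\ge1$ there is a signed measure $\sigma$ on $\{0,1,\dots,1+aI^2\}$ that annihilates polynomials of degree at most $I$ and satisfies $\sigma\{0\}=1$ and $\|\sigma\|\le1+\cosh(\pi/\sqrt a)$.*

Given a signed measure $\sigma$ on the nonnegative integers with total mass zero and $\sigma\{0\}=1$, multiply its support points by $k$ and normalize its positive and negative parts. This gives priors $\pi_0$ and $\pi_1$ on $\{0,k,2k,\dots\}$. They have equal moments up to the degree annihilated by $\sigma$, and

$$\pi_0\{0\}=2/\|\sigma\|,\qquad\pi_1\{0\}=0.\tag{4.1}$$

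**Lemma 2.** *Let $f_0,f_1$ be positive densities, and let $\pi_0,\pi_1$ be priors on $\{0,\dots,w^*\}$ with equal moments up to order $R$. Let $N'\ge2w^*$, and put*

$$\beta=w^*/N',\qquad\psi=\int f_1\min(1,\beta f_1/f_0).$$

*Draw $w$ from a prior and choose $w$ of $N'$ indices uniformly at random. Observe independent variables with density $f_1$ at the chosen indices and $f_0$ at the others. If $w^*\psi\le R/1000$, the laws of the observations under the two priors have total variation distance at most $2^{-R}$.*

Take integers $K\ge1$ and $r\ge2$ with $Krh=O(\log N)$. By (3.1), eventually $Krh\le\Delta$ and $Kr\le n$. For $i=1,\dots,n$, the $i$th *cluster* consists of the sites

$$t_{il}=2i\Delta+lh,\qquad l=0,\dots,Kr.$$

Call $l$ an *anchor* if $r$ divides $l$, and *hidden* otherwise. Form $Kr+1$ groups of $N'=\lfloor N/(Kr+1)\rfloor$ sequences, indexed by $l$. Any sequences left over have constant mean. Each grouped sequence changes exactly once in each cluster, its mean alternating between $0$ and $\delta$. Independently for each pair $(i,l)$, the locations are chosen as follows.

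- If $l$ is an anchor, all of group $l$ changes at $t_{il}$.
- If $l$ is hidden, draw $w$ from the prior. A uniformly chosen set of $w$ members of group $l$ changes at $t_{il}$. Each other member independently changes at one of the two adjacent anchors, each with probability $1/2$.

When $N'\ge2w^*$ and the prior is of the form above, every resulting matrix is in $\Theta$. Its value of $m$ is $n(K+1)$ plus the number of hidden sites with $w>0$.

The law of the data factorizes over clusters and groups, and the observations between clusters have fixed means. For a hidden pair $(i,l)$, let $f_1,f_-,f_+$ be the densities of one sequence within the cluster when it changes at $t_{il}$, at the left anchor, and at the right anchor. Lemma 2 applies with $f_0=(f_-+f_+)/2$.

Let $\lambda_\pm$ be $\delta^2$ times the distances to the two anchors. Under $f_1$, the variables $\log(f_1/f_\pm)$ are independent and $N(\lambda_\pm/2,\lambda_\pm)$. Since $f_0\ge\max(f_-,f_+)/2$,

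$$\psi\le2\Psi(\lambda_-,\lambda_+;\beta),\qquad\bar\lambda=rh\delta^2/2.\tag{4.2}$$

Set $R=\lceil4L\rceil$. If

$$N'\ge2w^*\quad\text{and}\quad w^*\psi\le R/1000\ \text{ at every hidden site},\tag{4.3}$$

then the laws of the entire data under the two priors are at total variation distance at most $nKr2^{-R}\to0$.

### 4.2. Necessity in Proposition 1

Suppose that $\Xi\le\Xi_0$ along a subsequence. Then $\Psi(h\delta^2;\rho)\to0$. By (2.1), $\rho\to0$ and eventually $h\delta^2\le2\log N$. Take $K=1$ and $r=2$, so that eventually $N'\ge N/4$.

Fix an integer $q\ge\max(80,10^4\Xi_0)$. Let $\sigma$ be given by Lemma 1 with $a=1$ and $I=\lceil R/q\rceil$, and form the priors from the $q$-fold convolution of $\sigma$. The convolution has mass 1 at zero and norm at most $13^q$. Its generating function vanishes at 1 to order at least $q(I+1)>R$, so it annihilates polynomials of degree at most $R$.

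We may take $w^*=kq(1+I^2)$, which is eventually at most $20kL^2/q$. Hence $\beta\le\rho\to0$, and (4.2) gives

$$w^*\psi\le40L\Xi_0/q\le R/1000.$$

So (4.3) holds. By (4.1), $m=3n$ under $\pi_1$, whereas under $\pi_0$ we have $m\le(3-13^{-q})n$ with probability tending to one. An estimator with $\hat m/m\to1$ uniformly would distinguish the two priors, which is impossible. ∎

### 4.3. Proof of Proposition 3(b)

Take $r=\lfloor2(1-\epsilon)h^*/h\rfloor\ge2$ and $K=\lceil2/\epsilon\rceil$. Since $\lambda^*\le2\ell_2\le2\log N$, we have $Krh=O(\log N)$. Form the priors from Lemma 1 with $a=6Kr$ and $I=R$.

Then $w^*\le CrkL^2$ and $\beta\le Cr^2\rho\le C\ell_2^2e^{-\ell_2}\to0$. Also $\bar\lambda\le(1-\epsilon)\lambda^*$ and $r=O(\lambda^*)$, so (3.4) and (4.2) give

$$w^*\psi\le Cr^3L\exp(-\epsilon u\sqrt{\lambda^*})=o(L).$$

Hence (4.3) holds.

Under $\pi_1$ we have $m=n(Kr+1)$. Under $\pi_0$, by (4.1), a hidden site is occupied with probability at most $\tanh^2\{\pi/(2\sqrt a)\}\le3/a$. The number of occupied hidden sites is then binomial with mean at most $n/2$, so $m\le n(K+2)$ with probability tending to one.

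Coverage under $\pi_1$ requires $\tilde m\ge n(Kr+1)/A>n(K+2)$. Coverage under $\pi_0$ requires $\tilde m\le n(K+2)$, apart from an event of vanishing probability. The two coverage probabilities therefore sum to at most $1+o(1)$. ∎

## 5. An Estimator That Attains the Limit

The estimator first sets aside sites that are crowded by change-points at or near them. It counts the change-points among the remaining sites without deciding which they are, and then treats the crowded sites separately.

Throughout this section, $g$ is an integer such that

$$1\le g=O(\log N),\qquad kL\,\Psi(g\delta^2;\rho)\to\infty.\tag{5.1}$$

We do not yet assume that $g\le h$. All bounds hold for large $n$, uniformly over $\Theta$.

### 5.1. Statistics for a single sequence

Put $b=\lceil\log^2(NT)\rceil$, so that $g\le b$, $8b<\Delta$, and $b\le2n^{1/10}$. Let

$$\tilde\lambda=\frac{\delta^2(g-1)b}{b+g-1},\qquad p=\Psi(\tilde\lambda;\rho),\qquad\xi=kLp.$$

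Since $0\le g\delta^2-\tilde\lambda\le\delta^2(1+g^2/b)=O(1)$, (2.2) and (5.1) show that $\xi\to\infty$. Note that $N\rho p=L\xi$.

We consider the sites $4b<t<T-4b$, which include all of $\mathcal T$. Fix $t$ and $j$. For $l=1,2,3$, let $\bar y_l^+$ and $\bar y_l^-$ be the averages of $y_{t+1+i,j}$ and of $y_{t-i,j}$, respectively, over $lb<i\le(l+1)b$, and put $D_l=\bar y_l^+-\bar y_l^-$. Let $\bar y_0^\pm$ be the corresponding averages over $1\le i<g$. Define

$$U^\pm=\pm\,\mathrm{sgn}(D_1)\,\frac{\tilde\lambda}{\delta}\,(\bar y_0^\pm-\bar y_2^\pm),$$

with $U^\pm=0$ if $g=1$. The weight

$$\omega_{tj}=1\{|D_1|\ge\delta/2\}\ \min\big\{1,\ \rho e^{\tilde\lambda/2+U^+},\ \rho e^{\tilde\lambda/2+U^-}\big\}$$

discounts sequences whose change-point is $g$ or more away from $t$. Next put

$$G_0(x)=\int_0^{b\delta/2}e^{-sx-s^2/b}\,ds,\qquad G(x)=\mathrm{sgn}(x)\,G_0(|x|)\,1\{|x|\ge\delta/2\},$$

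$$v_{tj}=(y_{t+1,j}-y_{tj})\,G(D_3).$$

Here $G$ is a truncated form of the unbiased estimator of the reciprocal of a normal mean (Voinov (1985)). It makes $v_{tj}$ nearly unbiased for $1\{j\in J_t\}$, whatever the size of the jump.

Let $\eta=5e^{-b\delta^2/32}$, $V=4+8/\delta^2$, and $c_0=\Phi(\delta/\sqrt2)-1/2$. Then $NT\eta\to0$.

**Lemma 3.** *The variables $\omega_{tj}$ and $v_{tj}$ are independent, and $\mathrm Ev_{tj}^2\le V$.*

*(a) If $j\in J_t$, then $(1-\eta)p\le\mathrm E\omega_{tj}\le p$, $\ 1-\eta\le\mathrm Ev_{tj}\le1$, and $\mathrm E\,\mathrm{sgn}(v_{tj})\ge c_0$.*

*(b) If $j\notin J_t$, then $v_{tj}$ is symmetric about zero.*

*(c) If sequence $j$ has no change-point at distance less than $g$ from $t$, then $\mathrm E\omega_{tj}^2\le\rho p+\eta$. If it has none at distance at most $2b$, then $\mathrm P(\omega_{tj}>0)\le\eta$.*

Call a site *near* if it is within $2b$ of $\mathcal T$. There are at most $5bm$ near sites. At any other site all weights vanish, except with probability at most $N\eta$.

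### 5.2. Counting at sites that are not crowded

Independently for each $t$, form a pilot set $\Pi_t$ by including each sequence independently with probability $\xi^{-1/2}$. With $C_0=32/c_0^2\ge128$, define the set $\mathcal B$ of *crowded* sites by

$$Q_t=\sum_{j\in\Pi_t}\omega_{tj}^2,\qquad Q^*=C_0L\sqrt\xi,\qquad\mathcal B=\{t:Q_t>Q^*\}.$$

Let $Q_t^0$ be the part of $Q_t$ contributed by sequences with no change-point at distance less than $g$ from $t$. It is a sum of independent variables in $[0,1]$. By Lemma 3(c) its mean is at most $\xi^{-1/2}(L\xi+N\eta)\le2L\sqrt\xi$. Hence

$$\mathrm P(Q_t^0>Q^*/2)\le\exp\{2(e-1)L\sqrt\xi-Q^*/2\}\le1/n.\tag{5.2}$$

We use a version of Carleman's formula (see Aizenberg (1993)).

**Lemma 4.** *For $B>0$ and $\theta_0,\alpha\in(0,1]$, there is a complex measure $\nu$ on $[-\theta_0,\theta_0]$ with $\|\nu\|\le e^B$ such that every polynomial $F$ satisfies*

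$$\Big|\int F(e^{\mathrm i\theta})\,d\nu(\theta)-F(1-\alpha)\Big|\le\exp\Big\{-\frac B{2\pi}\min\Big(1,\frac{\theta_0}\alpha\Big)\Big\}\max_{|z|=1}|F(z)|.$$

Apply the lemma with

$$B=L/10,\qquad\theta_0=p\,(20VC_0\xi)^{-1/2},\qquad\alpha=\min(1,\xi^{1/4}/k).$$

Since $B\to\infty$ and $B\theta_0/\alpha\ge c\,\xi^{1/4}$, the exponential factor tends to zero. Define

$$\Gamma_t(\theta)=\prod_{j\notin\Pi_t}\Big\{1-(1-e^{\mathrm i\theta})\frac{\omega_{tj}v_{tj}}p\Big\},\qquad Y_t=1\{t\notin\mathcal B\}\ \mathrm{Re}\int\{1-\Gamma_t(\theta)\}\,d\nu(\theta).$$

**Lemma 5.** *Under (5.1), $\ \mathrm E\big|\sum_tY_t-|\mathcal T\setminus\mathcal B|\big|=o(m)$.*

*Proof.* Put $Z_t=Y_t-1\{t\in\mathcal T\setminus\mathcal B\}$. We bound the mean and the variance of $\sum Z_t$.

For the mean, condition on $\Pi_t$ and on the data of the pilot sequences. This determines whether $t\in\mathcal B$ and leaves the other sequences independent, with their original laws. By Lemma 3, the conditional mean of $1-\Gamma_t(\theta)$ is $F(e^{\mathrm i\theta})$, where

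$$F(z)=1-\prod_{j\in J_t\setminus\Pi_t}(1-q_j+q_jz),\qquad q_j=\frac{\mathrm E\omega_{tj}\,\mathrm Ev_{tj}}p\in[1-2\eta,1].$$

If $t\notin\mathcal T$, then $F=0$ and $\mathrm EZ_t=0$. If $t\in\mathcal T$, then $|F|\le2$ on the unit circle. Lemma 4, followed by averaging over $\Pi_t$, gives

$$|\mathrm EZ_t|\le o(1)+\mathrm E\prod_{j\in J_t\setminus\Pi_t}(1-q_j\alpha)\le o(1)+\{1-(1-\xi^{-1/2}-2\eta)\alpha\}^k.$$

The last term is at most $\xi^{-1/2}+2\eta$ if $\alpha=1$, and at most $\exp(-\xi^{1/4}/2)$ otherwise. Thus $\mathrm E\sum Z_t=o(m)$.

For the variance, condition instead on all the weights at $t$. Since $\mathrm Ev_{tj}\ge0$ and $\mathrm{Re}(1-e^{\mathrm i\theta})\ge0$, the $j$th factor of $\Gamma_t(\theta)$ has conditional mean squared modulus at most

$$1+V\theta_0^2\omega_{tj}^2/p^2=1+\omega_{tj}^2/(20C_0\xi).$$

Let $\kappa=1/(10C_0\sqrt\xi)$, and bound $1\{t\notin\mathcal B\}$ by $e^{\kappa(Q^*-Q_t)}$. Averaging over $\Pi_t$ gives

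$$\mathrm E\big[1\{t\notin\mathcal B\}|\Gamma_t(\theta)|^2\mid\omega_{t1},\dots,\omega_{tN}\big]\le e^{\kappa Q^*}\prod_j\Big[\xi^{-1/2}e^{-\kappa\omega_{tj}^2}+(1-\xi^{-1/2})\Big(1+\frac{\omega_{tj}^2}{20C_0\xi}\Big)\Big].$$

Each bracket on the right is at most 1, because $e^{-x}\le1-x/2$ on $[0,1]$. Also $e^{\kappa Q^*}=n^{1/10}$ and $\|\nu\|\le n^{1/10}$. By the Cauchy–Schwarz inequality, the conditional mean of $Z_t^2$ is at most $Cn^{3/10}$.

At a site that is not near, $Z_t=0$ unless some weight is positive. Hence $\sum\mathrm EZ_t^2\le Cn^{3/10}(5bm+NT\eta)$. Since $Z_t$ and $Z_{t'}$ are independent when $|t-t'|>8b+1$,

$$\mathrm{Var}\sum Z_t\le Cb^2n^{3/10}m\le Cn^{1/2}m=o(m^2).\qquad∎$$

### 5.3. Sufficiency in Proposition 1

Take $g=\min(h,\lceil2\delta^{-2}\log N\rceil)$. If $g=h$, the quantity in (5.1) is $\Xi$. Otherwise it is at least $kL/4$, by (2.1). So (5.1) holds.

Declare a crowded site $t$ to be a change-point if

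$$S_t=\sum_{j\in\Pi_t}\omega_{tj}\,\mathrm{sgn}(v_{tj})>c_0Q_t/4.$$

Let $\hat m$ be $\sum Y_t$ plus the number of sites so declared.

Condition on $\Pi_t$ and the weights at $t$, and suppose $t\in\mathcal B$. If $t\notin\mathcal T$, then $S_t$ has mean zero. If $t\in\mathcal T$, then, because $g\le h$, the contribution of the non-carriers to $Q_t$ is exactly $Q_t^0$. Outside the event in (5.2), $S_t$ therefore has mean at least

$$c_0\sum_{j\in\Pi_t\cap J_t}\omega_{tj}\ge c_0(Q_t-Q_t^0)\ge c_0Q_t/2.$$

In both cases Hoeffding's inequality bounds the conditional probability of a wrong decision by $\exp(-c_0^2Q_t/32)\le1/n$. The expected number of wrong decisions at crowded sites is thus at most $10bm/n+NT\eta=o(m)$. With Lemma 5 this gives $\mathrm E|\hat m-m|=o(m)$. ∎

### 5.4. Proof of Proposition 3(a)

Take $g=\lceil(1+\epsilon/2)h^*\rceil$. The calculation for Proposition 2(b) verifies (5.1). Partition the sites into cells of $h$ consecutive integers, and let $M$ be $\sum Y_t$ plus the number of cells that meet $\mathcal B$.

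A cell contains at most one element of $\mathcal T$, so at least $|\mathcal T\cap\mathcal B|$ cells meet $\mathcal B$. In the other direction, the sites at distance less than $g$ from a given change-point meet at most $2(g-1)/h+2$ cells. By (5.2), the expected number of crowded sites at distance at least $g$ from $\mathcal T$ is at most $5bm/n+NT\eta=o(m)$. Lemma 5 now gives

$$m-o_p(m)\le M\le\{2(1+\epsilon/2)h^*/h+3\}\,m+o_p(m).$$

The ratio of $A$ to the expression in braces is at least $1+\epsilon/3$. Hence $\tilde m=(1+\epsilon/4)M/A$ has the required property. ∎

## 6. Discussion

Under I–III and (3.1), the separation needed between different sequences is governed by the number of sequences and the number of carriers. The length $T$ does not appear in the criterion, and a larger number of change-points lowers the requirement. A rare change-point is hidden by the many sequences that change a short distance to either side of it. Below the limit, common change-points spaced a little less than $2h^*$ apart can conceal a rare one at every admissible site between them. Proposition 3 shows that this is asymptotically the worst case when $h=o(h^*)$.

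The results are asymptotic, and the estimator is intended to show that the lower bounds are sharp. It uses normality, the known variance, and the bounds $\delta,h,k,n$, and it returns a count without a segmentation. We have not shown that any BIC attains the limit, nor have we optimized the spacing $\Delta$ within a sequence. When $h/h^*$ tends to a constant in $(0,1)$, Proposition 3 determines the best factor only up to an additive constant.

## Appendix

### A.1. Proof of Lemma 1

Put $x_i=1+ai^2$ for $0\le i\le I$, and $c_i=\prod_{l\ne i}x_l/(x_l-x_i)$. By Lagrange interpolation, $F(0)=\sum c_iF(x_i)$ for every polynomial $F$ of degree at most $I$. Let $\sigma$ have mass 1 at zero and mass $-c_i$ at $x_i$.

The product $\prod_{l\ne i}|l^2-i^2|$ equals $I!^2$ for $i=0$, and equals $(I-i)!(I+i)!/2\ge I!^2/2$ for $i\ge1$. With $z=a^{-1/2}$,

$$\prod_{l\ne i}x_l=\frac{z^2}{z^2+i^2}\,a^II!^2\prod_{l=1}^I\Big(1+\frac{z^2}{l^2}\Big)\le\frac{z^2}{z^2+i^2}\,a^II!^2\,\frac{\sinh\pi z}{\pi z}.$$

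Since $1+2\sum_{i\ge1}z^2/(z^2+i^2)=\pi z\coth\pi z$, it follows that $\sum|c_i|\le\cosh\pi z$. ∎

### A.2. Proof of Lemma 2

We expand around a product measure; compare Han and Niles-Weed (2024). Put

$$\bar f=(1-\beta)f_0+\beta f_1,\qquad\varphi=(f_1-f_0)/\bar f,\qquad\chi=\int\varphi^2\bar f.$$

Since $\beta\le1/2$, we have $\chi=(1-\beta)^{-2}(\int f_1^2/\bar f-1)\le4\int f_1^2/\bar f$. Also $\beta f_1/\bar f\le\min(1,2\beta f_1/f_0)$. Hence $\beta\chi\le8\psi$.

If $x\in\{0,1\}^{N'}$ marks the chosen indices, the density of the observations relative to $\bar f^{\otimes N'}$ is $\prod_j\{1+(x_j-\beta)\varphi(y_j)\}$. Its average over all $x$ with sum $w$ is

$$\sum_{S\subseteq\{1,\dots,N'\}}\binom{N'}{|S|}^{-1}e_{|S|}(w)\prod_{j\in S}\varphi(y_j),$$

where $e_s(w)$ is the $s$th elementary symmetric function of the numbers $x_j-\beta$. Explicitly,

$$e_s(w)=\sum_i\binom wi\binom{N'-w}{s-i}(1-\beta)^i(-\beta)^{s-i}.$$

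This is a polynomial in $w$ of degree at most $s$, so terms with $|S|\le R$ cancel between the two priors. Moreover, for $w\le w^*$,

$$|e_s(w)|\le\frac{(\sum_j|x_j-\beta|)^s}{s!}\le\frac{(2w^*)^s}{s!}.$$

The products $\prod_{j\in S}\varphi(y_j)$ are orthogonal under $\bar f^{\otimes N'}$, with squared norms $\chi^{|S|}$. Using $s!\ge(s/e)^s$ and $\binom{N'}s\ge(N'/s)^s$, the squared $L^2$ distance between the two relative densities is at most

$$\sum_{R<s\le N'}\frac{4(2w^*)^{2s}\chi^s}{s!^2\binom{N'}s}\le4\sum_{s>R}\Big(\frac{32e^2w^*\psi}s\Big)^s\le4\sum_{s>R}4^{-s}=\frac43\,4^{-R}.$$

The total variation distance is at most half the square root of this. ∎

### A.3. Proof of Lemma 3

The statistics $\omega_{tj}$ and $v_{tj}$ use disjoint observations, so they are independent. The window containing these observations holds at most one change-point of sequence $j$. Each $D_l$ has variance $2/b$, so a deviation of $\delta/2$ in a given direction has probability at most $e^{-b\delta^2/16}$.

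If $j\notin J_t$, then $y_{t+1,j}-y_{tj}$ is $N(0,2)$ and is independent of $D_3$. This proves (b). Since $G_0(x)\le1/x$ for $x>0$, we have $|G|\le2/\delta$, and so $\mathrm Ev_{tj}^2\le8/\delta^2$ in this case.

Let $j\in J_t$. By symmetry suppose that the jump is $d\ge\delta$, so $D_3\sim N(d,2/b)$. Then

$$d\,\mathrm EG_0(D_3)=1-e^{-b\delta d/2},\qquad\mathrm EG_0(D_3)^2=\iint_{[0,b\delta/2]^2}e^{-(s+s')d+2ss'/b}\,ds\,ds'\le\frac4{d^2},$$

because $2ss'/b\le(s+s')\delta/2$. As $G_0$ is positive and decreasing, $|G|\le G_0$ and $0\le G_0(x)-G(x)\le2G_0(x)1\{x<\delta/2\}$. The Cauchy–Schwarz inequality gives

$$0\le d\,\mathrm E\{G_0(D_3)-G(D_3)\}\le4e^{-b\delta^2/32}.$$

Thus $1-\eta\le\mathrm Ev_{tj}\le1$, and $\mathrm Ev_{tj}^2\le4(d^2+2)/d^2\le V$. Also $\mathrm E\,\mathrm{sgn}(v_{tj})\ge2c_0(1-2\eta)\ge c_0$. Given $D_1$, the variables $U^\pm$ are independent $N(0,\tilde\lambda)$, so $\mathrm E\omega_{tj}=p\,\mathrm P(|D_1|\ge\delta/2)$. This proves (a).

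For (c), if sequence $j$ has no change-point within $2b$ of $t$, then $\mathrm ED_1=0$ and $\mathrm P(\omega_{tj}>0)\le\eta$. Otherwise it has a jump $d$ at a distance between $g$ and $2b$, say on the right; the other side is symmetric. Then $\mathrm ED_1$ is zero or has the sign of $d$. The event that $|D_1|\ge\delta/2$ with the opposite sign has probability at most $\eta$.

Given a value of $D_1$ with the sign of $d$, the variables $U^-$ and $U^+$ are independent and normal with variance $\tilde\lambda$. Their means are $0$ and $-\tilde\lambda|d|/\delta\le-\tilde\lambda$, since the jump lies between the blocks defining $\bar y_0^+$ and $\bar y_2^+$. The weight increases with $U^+$, so for an upper bound we may take the second mean to be $-\tilde\lambda$. Now

$$\omega_{tj}^2\le\rho\,e^{\tilde\lambda/2+U^+}\omega_{tj},$$

and $e^{\tilde\lambda/2+x}$ is the density of $N(0,\tilde\lambda)$ relative to $N(-\tilde\lambda,\tilde\lambda)$. The conditional mean of $\omega_{tj}^2$ is therefore at most $\rho p$. ∎

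### A.4. Proof of Lemma 4

For $|z|<1$ put

$$H(z)=\exp\Big\{\frac B{2\pi}\int_{-\theta_0}^{\theta_0}\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}\,d\theta\Big\}.$$

This function is bounded and analytic. Its boundary modulus is, almost everywhere, $e^B$ on the arc $|\theta|\le\theta_0$ and 1 off it. Let $P$ be the Poisson probability measure on $[-\pi,\pi]$ for the point $1-\alpha$. Then $H(1-\alpha)=\exp(BP[-\theta_0,\theta_0])$.

The density of $P$ is at least $\alpha/\{2\pi(\alpha^2+\theta^2)\}$, which is at least $1/(4\pi\alpha)$ for $|\theta|\le\alpha$. Hence $P[-\theta_0,\theta_0]\ge\min(1,\theta_0/\alpha)/(2\pi)$. The Poisson formula for $FH$ gives

$$F(1-\alpha)=\int F(e^{\mathrm i\theta})\frac{H(e^{\mathrm i\theta})}{H(1-\alpha)}\,dP(\theta).$$

Let $\nu$ be the restriction of $H(e^{\mathrm i\theta})\,dP(\theta)/H(1-\alpha)$ to $[-\theta_0,\theta_0]$. Then $\|\nu\|\le e^B$, and the omitted part of the integral has modulus at most $\max_{|z|=1}|F(z)|/H(1-\alpha)$. ∎
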